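# The Optimal Number of Fixed-Point Sweeps in Sensitivity-Based Distributed Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sensitivity-based distributed optimal control, each agent performs $r$ forward–backward sweeps between two communication steps. This article determines how convergence depends on $r$ for unconstrained linear-quadratic problems with decoupled costs, couplings through penalized outputs, and a contracting inner iteration. The worst-case convergence rate is computed exactly for every $r$. The tolerated coupling strength increases in the order $1,3,5,\dots,\infty,\dots,6,4,2$, where $\infty$ denotes exact local solutions. Two sweeps are thus optimal in the worst case. For horizon-uniform convergence, the same order holds on each undirected, input-matched network of identical stable single-input single-output agents. The rate bounds extend to nonlinear networks of stable agents near a setpoint. An unstable ring is given on which two sweeps converge for every horizon, whereas every other choice diverges for long horizons.**

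***Index Terms*—Distributed optimal control, fixed-point iteration, heavy-ball method, inexact minimization, multi-agent systems.**

## I. Introduction

Distributed model predictive control (DMPC) requires a network of agents to solve an optimal control problem (OCP) with few communication steps. In sensitivity-based methods, each agent adds a linear model of its influence on the neighbors to its own cost [1]. Pierer von Esch, Völz, and Graichen [2] solve the resulting local OCPs inexactly by $r$ sweeps of the fixed-point scheme [3]. They prove convergence for sufficiently short horizons and observe in an example that a larger $r$ improves the rate. Later work gives sufficient conditions for exactly solved local problems [4], [5] or changes the update to enforce local convergence [6]. These results do not say how $r$ should be chosen.

The theory of inner–outer iterations suggests that $r$ should be as large as time permits. Under sign conditions on the splittings, the spectral radius decreases with the number of inner steps [7], and comparison theorems exist for positive definite systems [8]. The saddle-point systems of optimal control belong to neither class. For one-shot methods, step-size conditions in terms of the number of inner steps are known, which are sufficient in general and exact in the scalar case [9]. In distributed optimization with tuned step sizes, the benefit of local updates has been found to saturate at two updates [10].

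This article asks which $r$ is best when local computation is free and only communication steps are counted. For the linear-quadratic problems of Section II, the worst-case rate of the unmodified algorithm of [2] is obtained in closed form. The regions of guaranteed convergence turn out to be nested in the order

$$1\prec3\prec5\prec\cdots\prec\infty\prec\cdots\prec6\prec4\prec2. \tag{1}$$

In particular, solving the local OCPs exactly can destroy convergence. The reason is that the algorithm is a heavy-ball method [11] whose momentum contains a truncated Neumann series. Parity effects of such series are familiar from polynomial preconditioning [12], and the proofs use the classical energy of three-level difference schemes [13] and a classical trace limit [14].

Section II states the problem and the algorithm. Section III derives the worst-case rate and the order (1), and then treats identical agents and nonlinear dynamics. Section IV evaluates an example, and Section V concludes the article.

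Throughout, function spaces are complexified and $\mathrm j$ is the imaginary unit. The spectral radius is $\operatorname{spr}(\cdot)$, and $(a)_+=\max\{a,0\}$. Inequalities between self-adjoint operators refer to the quadratic forms $X[\zeta]=\langle X\zeta,\zeta\rangle$. The letter $K$ denotes constants that do not depend on the horizon $T$.

## II. Problem Statement

The agents $i\in\mathcal V$ with neighborhoods $\mathcal N_i$ solve the central OCP

$$\min_u\ \sum_{i\in\mathcal V}\Big(\tfrac12|F_ix_i(T)|^2+\tfrac12\int_0^T\big(|E_ix_i|^2+|u_i|^2\big)\,\mathrm dt\Big)\tag{2a}$$

$$\text{s.t.}\quad \dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathcal N_i}\Gamma_{ij}E_jx_j,\qquad x_i(0)=x_{i,0}.\tag{2b}$$

Positive definite input weights are absorbed into $B_i$. Every linear state coupling has the form (2b) if the state weights $E_j^\top E_j$ are positive definite. The agents may be heterogeneous, underactuated, and unstable. Stacking gives block-diagonal matrices $A,B,E,F$ and a coupling matrix $\Gamma$.

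For (2), the two algorithms of [2] combine as follows.

**Algorithm 1** (iteration $k\to k+1$ with $r$ sweeps).

1. Set $\lambda^{(0)}=\lambda^k$.
2. For $\ell=1,\dots,r$, integrate locally
$$\dot x^{(\ell)}=Ax^{(\ell)}-BB^\top\lambda^{(\ell-1)}+\Gamma Ex^k,\qquad x^{(\ell)}(0)=x_0,$$
$$-\dot\lambda^{(\ell)}=A^\top\lambda^{(\ell)}+E^\top Ex^{(\ell)}+E^\top\Gamma^\top\lambda^k,\qquad \lambda^{(\ell)}(T)=F^\top Fx^{(\ell)}(T).$$
3. Send $(x^{k+1},\lambda^{k+1})=(x^{(r)},\lambda^{(r)})$ to the neighbors and set $u^{k+1}=-B^\top\lambda^{k+1}$.

The value $r=\infty$ stands for exact local solutions. The deviations from the optimal trajectories obey the same equations with $x_0=0$. Until Section III-E, $x^k$ and $\lambda^k$ denote these deviations.

Let $O$ map a forcing $w\in L^2(0,T)$ to $(Ex,Fx(T))$, where $\dot x=Ax+w$ and $x(0)=0$. Its values lie in the Hilbert space $\mathcal Y$ of pairs of an $L^2$-function and a terminal vector. The adjoint $O^*$ is the backward integration. With $\Gamma$ acting on the first component of $\mathcal Y$, define the compact operators

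$$L=OBB^\top O^*,\qquad C=O\Gamma .$$

Each sweep multiplies the inner error by $-L$. Hence $\|L\|<1$ is the exact condition for the inner iteration to converge.

*Definition 1:* For $p\in(0,1)$ and $\gamma,\delta\ge0$, the class $\mathcal P(p,\gamma,\delta)$ consists of all OCPs (2), of any size and horizon, with

$$\|L\|\le p,\qquad CC^*\le\gamma^2L+\delta^2I.\tag{3}$$

Every OCP (2) with $\|L\|<1$ lies in such a class, for instance with $\gamma=0$ and $\delta=\|C\|$. A coupling is called *matched* if it enters through the input channels, i.e., $\Gamma=B\Gamma_0$. Then (3) holds with $\gamma=\|\Gamma_0\|$ and $\delta=0$.

## III. Convergence as a Function of the Number of Sweeps

### A. Heavy-Ball Form of the Algorithm

For $\kappa\in[0,1)$, define

$$\sigma_r(\kappa)=\frac{1-(-\kappa)^r}{1+\kappa},\qquad \theta_r(\kappa)=\frac{(-\kappa)^{r-1}}{\sigma_r(\kappa)},$$

with $(-\kappa)^\infty=0$ and $\theta_\infty=0$. Then $1-\kappa\le\sigma_r\le1$, $\theta_r\le1$, and

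$$1/\sigma_r(\kappa)=1+\kappa\,(1-\theta_r(\kappa)).\tag{4}$$

For $\kappa>0$, the value $\sigma_r(\kappa)$ decreases strictly along the order (1). By (4), so does $\theta_r(\kappa)$.

Let $y^k=(Ex^k,Fx^k(T))$ and $\zeta^k=y^k+\Gamma^*\lambda^{k-1}$, so that $\lambda^k=O^*\zeta^k$ for $k\ge1$. Starting from $\zeta^{(0)}=\zeta^k$, a sweep reads

$$y^{(\ell)}=Cy^k-L\zeta^{(\ell-1)},\qquad \zeta^{(\ell)}=y^{(\ell)}+C^*\zeta^k.$$

After $r$ sweeps,

$$\zeta^{k+1}=(-L)^r\zeta^k+\sigma_r(L)(Cy^k+C^*\zeta^k),\qquad y^{k+1}=\zeta^{k+1}-C^*\zeta^k.\tag{5}$$

This defines a compact iteration operator $M_r$ on $\mathcal Y^2$. The trajectories $x^{k+1},\lambda^{k+1}$ are bounded linear functions of $(y^k,\zeta^k)$. Conversely, an eigenvector with nonzero eigenvalue has $y$ in the range of $O$ and thus comes from actual trajectories. Therefore $\operatorname{spr}(M_r)$ is the asymptotic rate per communication step. If it exceeds one, the algorithm diverges for some initial guess.

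*Lemma 1:* Let $S=\sigma_r(L)^{-1}$ and $J=C+C^*-L\theta_r(L)$. After its first step, every orbit of $M_r$ satisfies

$$S\zeta^{k+1}-J\zeta^k+CC^*\zeta^{k-1}=0.\tag{6}$$

Equivalently, with $H=(I-C)(I-C)^*+L$,

$$\zeta^{k+1}=\zeta^k-\sigma_r(L)H\zeta^k+\sigma_r(L)CC^*(\zeta^k-\zeta^{k-1}).\tag{7}$$

*Proof:* Multiply the first equation of (5) by $S$. Using $S(-L)^r=-L\theta_r(L)$ and $y^k=\zeta^k-C^*\zeta^{k-1}$ gives (6). By (4), $S-J+CC^*=H$, which gives (7). ∎

Equation (7) is a preconditioned heavy-ball iteration with momentum $\sigma_r(L)CC^*$. The number of sweeps enters only through $\sigma_r$, which is smallest for $r=2$. By (4), the characteristic operator of (6) is

$$\Pi_r(\mu)=\mu^2S-\mu J+CC^*=(\mu-C)(\mu-C^*)+L\big[\mu^2(I-\theta_r(L))+\mu\,\theta_r(L)\big].\tag{8}$$

*Lemma 2:* Let $\rho,\eta>0$ satisfy $CC^*\le\rho^2S$ and $\Pi_r(\pm\rho)\ge\eta I$. Then $\|M_r^k\|\le K\rho^k$, where $K$ depends only on $\rho$, $\eta$, $p$, and a bound on $\|C\|$.

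*Proof:* Put $\xi^k=\rho^{-k}\zeta^k$, $U=\rho^2S+CC^*$, and $D=\rho^2S-CC^*\ge0$. Then (6) becomes

$$U(\xi^{k+1}+\xi^{k-1})+D(\xi^{k+1}-\xi^{k-1})=2\rho J\xi^k.\tag{9}$$

Since $\Pi_r(\pm\rho)=U\mp\rho J$, the energy

$$\mathcal E_k=\Pi_r(\rho)[\xi^{k+1}+\xi^k]+\Pi_r(-\rho)[\xi^{k+1}-\xi^k]$$

equals $2U[\xi^{k+1}]+2U[\xi^k]-4\rho\operatorname{Re}\langle J\xi^k,\xi^{k+1}\rangle$. The real part of the inner product of (9) with $2(\xi^{k+1}-\xi^{k-1})$ yields

$$\mathcal E_k-\mathcal E_{k-1}=-2D[\xi^{k+1}-\xi^{k-1}]\le0 .$$

Hence $2\eta\|\xi^k\|^2\le\mathcal E_k\le\mathcal E_0\le K\|(y^0,\zeta^0)\|^2$. The bound on $y^k$ follows from (5). ∎

Replacing $L$ and $C$ in (5) by numbers $\kappa$ and $v\in\mathbb C$ gives a $2\times2$ matrix $\hat M_r(\kappa,v)$. Its determinant is $\sigma_r(\kappa)|v|^2$, and its characteristic polynomial is

$$\chi(\mu)=\sigma_r(\kappa)\Big((\mu-v)(\mu-\bar v)+\kappa\big[\mu^2(1-\theta_r(\kappa))+\mu\theta_r(\kappa)\big]\Big).\tag{10}$$

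### B. Exact Worst-Case Rate

Given $(p,\gamma,\delta)$, let $c=\sqrt{\gamma^2p+\delta^2}$ and

$$\psi_r(a)=(1-\theta_r(p))a^2-|\theta_r(p)|\,a,\qquad h_r(a)=(a-c)_+^2+p\,\psi_r(a).$$

The function $h_r$ is convex on $[0,\infty)$, vanishes at $0$, and tends to infinity. Let $\alpha_r$ be its largest zero. It is positive exactly for finite $r$, and $h_r(a)>0$ holds exactly for $a>\alpha_r$. Finally, set

$$\beta_r^2=\max_{0\le\kappa\le p}\sigma_r(\kappa)(\gamma^2\kappa+\delta^2),\qquad \rho_r=\max\{\alpha_r,\beta_r\}.$$

*Theorem 1:* For every $r\in\mathbb N\cup\{\infty\}$,

$$\sup_{\mathcal P(p,\gamma,\delta)}\operatorname{spr}(M_r)=\rho_r .$$

The supremum is approached by networks of two scalar agents. Moreover, for each $\rho>\rho_r$, there is one constant $K$ such that $\|M_r^k\|\le K\rho^k$ for all $k$ and all OCPs in the class.

*Proof:* The function $|\theta_r|$ is nondecreasing, since it equals $\kappa^{r-1}(1+\kappa)/(1-\kappa^r)$ for even $r$ and $1-(1-\kappa^{r-1})/(1+\kappa^r)$ for odd $r$. For $\kappa\le p$, the value $\theta_r(\kappa)$ thus lies between $0$ and $\theta_r(p)$. On this interval, $t\mapsto a^2(1-t)-a|t|$ is affine. Consequently,

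$$a^2(1-\theta_r(\kappa))\pm a\,\theta_r(\kappa)\ge\min\{a^2,\psi_r(a)\},\qquad a>0,\ 0\le\kappa\le p.\tag{11}$$

Let $\rho>\rho_r$. By (3) and the spectral theorem,

$$CC^*\le\gamma^2L+\delta^2I\le\beta_r^2S\le\rho^2S.$$

For a unit vector $\zeta$, put $s=L[\zeta]\in[0,p]$. Then (3), (8), and (11) give

$$\Pi_r(\pm\rho)[\zeta]\ge\big(\rho-\sqrt{\gamma^2s+\delta^2}\big)_+^2+s\min\{\rho^2,\psi_r(\rho)\}.\tag{12}$$

If $\psi_r(\rho)\le0$, the right-hand side is at least its value at $s=p$, which is $h_r(\rho)>0$. If $\psi_r(\rho)>0$, it is positive for $s>0$, and also for $s=0$ because $\rho>\beta_r\ge\delta$. Its minimum $\eta$ over $[0,p]$ is therefore positive and the same for the whole class. Lemma 2 proves the bound on $\|M_r^k\|$, and hence $\operatorname{spr}(M_r)\le\rho_r$. The matching lower bound is proved in Appendix A. ∎

### C. Order of the Sweep Numbers

Let $\mathcal D_r=\{(p,\gamma,\delta):\rho_r<1\}$ be the region of uniform convergence. Write $\varphi_r(\kappa)=\kappa\sigma_r(\kappa)$ and $m_r(p)=\max_{[0,p]}\varphi_r$.

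*Theorem 2:* The following statements hold.

1. A triple lies in $\mathcal D_r$ if and only if $\beta_r<1$ and, in case $\theta_r(p)\ge\frac12$, also
$$c+\sqrt{p\,(2\theta_r(p)-1)}<1.\tag{13}$$
2. If $r\prec s$, then $\mathcal D_r\subsetneq\mathcal D_s$. For $\delta=0$, the region is given by $\gamma<\gamma_r(p)$, where $\gamma_r(p)$ increases strictly along (1) for every $p$. In particular,
$$\gamma_1=\frac1{\sqrt p}-1,\qquad\gamma_\infty=\sqrt{1+\frac1p},\qquad\gamma_2=\begin{cases}1/\sqrt{p(1-p)},&p\le\frac12,\\ 2,&p\ge\frac12.\end{cases}$$
3. Let $\delta=0$ and $\gamma>0$. Then $\rho_r>\rho_\infty$ for all odd $r$, and $\rho_r<\rho_\infty$ for all sufficiently large even $r$. If $\beta_2\ge p$, then $\rho_2=\beta_2<\rho_r$ for all $r\ne2$.

*Proof:* The inequality $\alpha_r<1$ is equivalent to $h_r(1)>0$. For even $r$ and for $r=\infty$, this always holds, since $\theta_r(p)\le0$ and $\psi_r(1)=1$. For odd $r$,

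$$h_r(1)=(1-c)_+^2+p(1-2\theta_r(p)).$$

This proves 1).

Both $\beta_r$ and $\theta_r(p)$ are nonincreasing along (1), so 1) gives $\mathcal D_r\subseteq\mathcal D_s$. For $\delta=0$, one has $\beta_r=\gamma\sqrt{m_r}$ and $c=\gamma\sqrt p$. Hence $\gamma_r$ is the smaller of $m_r^{-1/2}$ and, if $\theta_r(p)\ge\frac12$, the number $p^{-1/2}-\sqrt{2\theta_r(p)-1}$. Since $m_r$ and $\theta_r(p)$ decrease strictly along (1), $\gamma_r$ increases strictly. The formulas follow from $\theta_1=1$, $\varphi_1=\kappa$, $\varphi_\infty=\kappa/(1+\kappa)$, and $\varphi_2=\kappa(1-\kappa)$. This proves 2).

In the setting of 3), $\beta_r$ decreases strictly along (1), and $\rho_\infty=\beta_\infty>0$. For even $r$, the positive zero of $\psi_r$ gives

$$\alpha_r\le\frac{|\theta_r(p)|}{1+|\theta_r(p)|}.$$

This bound tends to zero as $r\to\infty$ and equals $p$ for $r=2$. All claims of 3) follow. ∎

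*Remark 1:* For matched couplings with $\gamma<2$, two sweeps converge on every horizon on which the inner iteration converges. The network then imposes no additional bound on the horizon. For exact local solutions, the corresponding limit is $\lim_{p\to1}\gamma_\infty(p)=\sqrt2$. For every odd $r$, it is zero.

*Remark 2:* Without coupling, $\rho_r=p^r$ and further sweeps always help. For even $r$, the condition $\beta_2\ge p$ in Theorem 2 describes the opposite regime, in which the outer iteration is the bottleneck.

*Remark 3:* The control used in the last forward integration is

$$u^{k+1}-\theta_r(B^\top O^*OB)(u^{k+1}-u^k).$$

An odd $r$ thus delays the control, whereas an even $r$ extrapolates it. This resembles the extragradient method [15].

### D. Networks of Identical Agents

For an important family, the order (1) holds network by network and not only in the worst case. Consider agents

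$$\dot x_i=A_0x_i+B_0\Big(u_i+\sum_{j\in\mathcal N_i}a_{ij}E_0x_j\Big)\tag{14}$$

with scalar input, scalar output $E_0x_i$, no terminal cost, and a Hurwitz matrix $A_0$. Let $g(s)=E_0(sI-A_0)^{-1}B_0$, and assume $p=\max_\omega|g(\mathrm j\omega)|^2\in(0,1)$. The weighted adjacency matrix $[a_{ij}]$ is symmetric with norm $\gamma>0$. The OCP then lies in $\mathcal P(p,\gamma,0)$ for every $T$.

Call $r$ *admissible* if $\|M_r^k\|\le K\rho^k$ for all $k$ and $T$, with $K$ and $\rho<1$ independent of $T$.

*Theorem 3:* For each network (14), the following statements hold.

1. An even $r$, or $r=\infty$, is admissible if and only if $\gamma^2m_r(p)<1$.
2. If $r$ is admissible and $r\prec s$, then $s$ is admissible.
3. Every schedule $r_1,\dots,r_k$ satisfies $\sup_T\|M_{r_k}\cdots M_{r_1}\|\ge\beta_2^k$. If $\beta_2\ge p$, no prescribed schedule therefore has a better horizon-uniform rate than the constant choice $r=2$.

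*Proof:* Let $G$ be the input–output operator of one agent on $L^2(0,T)$. On an eigenvector of $[a_{ij}]$ with eigenvalue $\pm\gamma$, one has $L=GG^*$ and $C=\pm\gamma G$. The unit vector $e_T(t)=T^{-1/2}e^{\mathrm j\omega t}$ satisfies

$$\|Ge_T-g(\mathrm j\omega)e_T\|\to0,\qquad\|G^*e_T-\overline{g(\mathrm j\omega)}e_T\|\to0\qquad(T\to\infty),$$

because the transients decay exponentially. On $\mathbb C^2\otimes e_T$, each $M_r$ thus acts asymptotically as $\hat M_r(\kappa,\pm\gamma g(\mathrm j\omega))$ with $\kappa=|g(\mathrm j\omega)|^2$. The norm of a $2\times2$ matrix is at least the square root of the modulus of its determinant. Hence

$$\sup_T\|M_{r_k}\cdots M_{r_1}\|\ge\prod_{l=1}^k\gamma\sqrt{\varphi_{r_l}(\kappa)}.$$

As $\omega$ varies, $\kappa$ takes every value in $(0,p]$. Since $\varphi_r\ge\varphi_2$, this proves 3). For a constant schedule, it shows that admissibility implies $\beta_r<1$. Together with Theorems 1 and 2, this proves 1).

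For 2), let $r$ be admissible, so that $\beta_s<\beta_r<1$. For real $|\mu|\ge1$, the Neumann series gives $\|(\mu-M_r)^{-1}\|\le K/(1-\rho)$. Given $w\in\mathcal Y$, solve

$$(\mu-M_r)(y,\zeta)=(\sigma_r(L)w,\sigma_r(L)w).$$

Subtracting the two rows gives $\mu y=\mu\zeta-C^*\zeta$, and the second row then becomes $\Pi_r(\mu)\zeta=\mu w$. The self-adjoint operator $\Pi_r(\mu)$ is therefore invertible for all real $|\mu|\ge1$. It is positive for large $|\mu|$, so by continuity it is positive for all these $\mu$. The resolvent bound yields $\Pi_r(\pm1)\ge\eta I$ with $\eta>0$ independent of $T$. By (8),

$$\Pi_s(1)=\Pi_r(1),\qquad\Pi_s(-1)-\Pi_r(-1)=2L\big(\theta_r(L)-\theta_s(L)\big)\ge0.$$

The coefficients of $\Pi_s$ are bounded uniformly in $T$. Hence $\Pi_s(\pm\rho')\ge\frac\eta2I$ for some $\rho'\in(\beta_s,1)$ independent of $T$, and Lemma 2 applies. ∎

### E. Extension to Nonlinear Systems

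Consider now the dynamics of [2],

$$\dot x_i=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),$$

with integral costs $l_{ii}(x_i)+\frac12|u_i|^2$, terminal costs $V_i$, and input boxes that contain $0$ in their interior. All functions are twice continuously differentiable. The origin is an equilibrium for $u=0$ and a stationary point of $l_{ii}$ and $V_i$.

*Theorem 4:* Suppose that the linear-quadratic approximation at the origin has the form (2) with $A$ Hurwitz and lies in $\mathcal P(p,\gamma,\delta)$ for every $T$. Let $r$ be finite and $\rho_r<\rho<1$. Then there are $\varepsilon,K>0$, independent of $T$, such that for $|x_0|\le\varepsilon$ the algorithm of [2], started from $x^0(t)=x_0$ and $\lambda^0(t)=\nabla V(x_0)$, satisfies

$$\|(x^k,\lambda^k)-(x^\star,\lambda^\star)\|_{L^\infty}\le K\rho^k|x_0| .$$

The limit fulfills the first-order optimality conditions of the central OCP.

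*Proof:* See Appendix B. ∎

Only the individual agents need to be stable in Theorem 4. The coupled network may be unstable.

## IV. Evaluation

Consider a ring of ten agents

$$\dot x_i=-x_i+u_i+\tfrac23(x_{i-1}+x_{i+1})$$

with integral costs $\frac14x_i^2+\frac12u_i^2$ and no terminal cost. The network is open-loop unstable with eigenvalue $\frac13$. It has the form (14) with $p=\frac12$ and $\gamma=4\sqrt2/3\approx1.886$. The formulas of Section III give the following values.

| $r$ | 1 | 3 | 5 | $\infty$ | 6 | 4 | 2 |
|---|---|---|---|---|---|---|---|
| $\gamma_r(\frac12)$ | 0.414 | 1.633 | 1.706 | 1.732 | 1.746 | 1.789 | 2.000 |
| $\rho_r$ | 2.437 | 1.155 | 1.106 | 1.089 | 1.080 | 1.054 | 0.943 |

By Theorem 1, two sweeps converge on every horizon with an asymptotic rate of at most $2\sqrt2/3$.

For every other $r$, the worst case is attained by this ring as $T\to\infty$. Indeed, its two extreme modes are those of the test network in Appendix A with $\kappa_0=\frac12$ and $b=\pm\frac43$. For $r=1$, Lemma 3(i) applies. For $r\ge3$, including $r=\infty$, one has $\alpha_r\le\frac12<\beta_r$, and the alternating series for $\varphi_r'$ gives

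$$\varphi_r'(\kappa)\ge1-2\kappa+\kappa^2(3-4\kappa)>0\qquad\text{on }[0,\tfrac12].$$

Lemma 3(ii) then applies. Hence

$$\lim_{T\to\infty}\operatorname{spr}(M_r)=\rho_r>1\qquad\text{for every }r\ne2.$$

Each choice other than two sweeps, including exact local solutions, therefore diverges from some initial guess on all sufficiently long horizons. With two sweeps, a DMPC designer may choose the horizon for closed-loop stability alone.

## V. Conclusion

For the linear-quadratic problems considered, the sensitivity-based algorithm is a heavy-ball method, and its worst-case rate is known exactly for every number of sweeps. In the worst case, every even number tolerates stronger matched coupling than exact local solutions, every odd number tolerates less, and two sweeps tolerate the most. The same order holds for horizon-uniform convergence on each network (14). It is not claimed for every individual heterogeneous network. Coupled costs, active input constraints, and the damping proposed in [2] are not covered and remain open.

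## Appendix A: Lower Bound in Theorem 1

Consider the test network

$$\dot x_1=-x_1+u_1+bx_2,\qquad\dot x_2=-x_2+u_2+bx_1,$$

with $E_i=\sqrt{\kappa_0}$, $F_i=0$, $0<\kappa_0\le p$, and a real $b$ with $b^2\le\gamma^2\kappa_0+\delta^2$. Let $G$ be the causal convolution with $e^{-t}$ on $(0,T)$, so that $\|G\|\le1$. Then $\|L\|\le\kappa_0$ and $CC^*=(b^2/\kappa_0)L$. The network thus lies in $\mathcal P(p,\gamma,\delta)$ for every $T$. On the invariant subspace $x_1=x_2$, one has $L=\kappa_0GG^*$ and $C=bG$.

Let $\kappa_\omega=\kappa_0/(1+\omega^2)$ and $v_\omega=b/(1+\mathrm j\omega)$. Denote the eigenvalues of $\hat M_r(\kappa_\omega,v_\omega)$ by $\mu_\pm(\omega)$. They are $O(1/|\omega|)$ and are the roots of the real polynomial (10), whose coefficients depend only on $\omega^2$. Two facts will be used.

- Nonreal roots have modulus $d(\omega)$, where $d(\omega)^2=\mu_+\mu_-=(b^2/\kappa_0)\varphi_r(\kappa_\omega)\le\beta_r^2$.
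- Real roots have modulus at most $\alpha_r$. Indeed, for $a>\alpha_r$, (11) gives
$$\chi(\pm a)/\sigma_r(\kappa_\omega)\ge(a-c)_+^2+\kappa_\omega\min\{a^2,\psi_r(a)\}.$$
This is positive if $\psi_r(a)>0$, and at least $h_r(a)>0$ otherwise.

*Lemma 3:* Let $\underline\rho=\liminf_{T\to\infty}\operatorname{spr}(M_r)$ for the test network.

(i) If a root at $\omega=0$ is real with modulus $a>\beta_r$, then $\underline\rho\ge a$.

(ii) If $d(0)>\alpha_r$, $\varphi_r'(\kappa_0)>0$, and $\varphi_r<\varphi_r(\kappa_0)$ on $[0,\kappa_0)$, then $\underline\rho\ge d(0)$.

*Proof:* Restrict $M_r$ to the subspace $x_1=x_2$. Its entries are linear combinations of nonempty products of $G$ and $G^*$, with absolutely summable coefficients. Each product has a squared Hilbert–Schmidt norm of at most $T/2$. Hence $\|M_r\|_{\rm HS}^2\le KT$.

The following limit is classical [14]. A product of $n\ge2$ factors has the trace

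$$\int_{[0,T]^n}g_1(t_1-t_2)\cdots g_n(t_n-t_1)\,\mathrm dt,$$

where each $g_l$ is the kernel of $G$ or $G^*$. After division by $T$, dominated convergence gives the limit $(g_1*\cdots*g_n)(0)=\frac1{2\pi}\int\hat g_1\cdots\hat g_n\,\mathrm d\omega$. Consequently,

$$\frac{2\pi}T\operatorname{tr}M_r^k\to I_k:=\int_{\mathbb R}\big(\mu_+^k+\mu_-^k\big)\,\mathrm d\omega,\qquad k\ge2.$$

By Lidskii's theorem, this trace is the sum of the $k$th powers of the eigenvalues. By Weyl's inequality, the squared moduli of the eigenvalues sum to at most $\|M_r\|_{\rm HS}^2$ [16]. Therefore $|\operatorname{tr}M_r^k|\le KT\operatorname{spr}(M_r)^{k-2}$ with $K$ independent of $k$, and

$$\underline\rho\ge\limsup_{k\to\infty}|I_k|^{1/k}.$$

In case (i), the root is simple because $d(0)<a$. For each $a'\in(\beta_r,a)$, a real root of modulus greater than $a'$ thus persists on an interval around $\omega=0$. For even $k$, real roots contribute nonnegatively to $I_k$. Nonreal roots contribute at most $K\beta_r^{k-2}$ in modulus. Hence $\underline\rho\ge a'$, which proves (i).

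In case (ii), the roots at $\omega=0$ cannot be real. They equal $d(0)e^{\pm\mathrm j\phi}$ with $0<\phi<\pi$. Near $\omega=0$,

$$\mu_+(\omega)=\mu_+(0)\exp\big(-q\omega^2+O(\omega^4)\big),$$

where $\operatorname{Re}q>0$ because $\varphi_r'(\kappa_0)>0$. Outside any neighborhood of $0$, both roots are bounded by a constant smaller than $d(0)$. Laplace's method gives

$$I_k=k^{-1/2}d(0)^k\Big(2\operatorname{Re}\big(e^{\mathrm jk\phi}\sqrt{\pi/q}\big)+o(1)\Big).$$

The bracket does not tend to zero, since $0<\phi<\pi$. This proves (ii). ∎

The lower bound now follows in three cases.

*Case $\alpha_r>\beta_r$.* Take $\kappa_0=p$ and $|b|=\min\{\alpha_r,c\}$. Give $b$ and $\mu=\pm\alpha_r$ the sign opposite to that of $\theta_r(p)$. At $\omega=0$, (10) yields $\chi(\mu)=\sigma_r(p)h_r(\alpha_r)=0$. Lemma 3(i) gives $\underline\rho\ge\alpha_r$.

*Case $\beta_r>\alpha_r$.* Take $b^2=\gamma^2\kappa_0+\delta^2$. Then $d(0)^2=\Phi(\kappa_0)$ with

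$$\Phi(\kappa)=\varphi_r(\kappa)(\gamma^2+\delta^2/\kappa).$$

Choose $\kappa_2\in(0,p]$ with $\Phi(\kappa_2)$ arbitrarily close to $\beta_r^2$. Let $\kappa_1>0$ be the smallest maximizer of $\varphi_r$ on $[0,\kappa_2]$, so that $\Phi(\kappa_1)\ge\Phi(\kappa_2)$. Since $\varphi_r$ is analytic and nonconstant, every $\kappa_0$ slightly smaller than $\kappa_1$ satisfies the hypotheses of Lemma 3(ii). The supremum is therefore at least $\beta_r$.

*Case $\alpha_r=\beta_r$.* If both vanish, there is nothing to prove. Otherwise, $r$ is finite. Pass to the subclass $\mathcal P(p,t\gamma,t\delta)$ with $0<t<1$, which replaces $\beta_r$ by $t\beta_r$ and $c$ by $tc$. The new function $h_r$ takes the value $t(t-1)p|\theta_r(p)|\beta_r<0$ at $t\beta_r$. The first case thus applies to the subclass and shows that the supremum exceeds $t\beta_r$. Letting $t\to1$ completes the proof. ∎

## Appendix B: Proof of Theorem 4

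Let $\mathcal M$ be one step of the linearized algorithm with $x_0=0$, acting on $z=(x,\lambda)$. Fix $\rho_r<\rho'<\rho''<\rho$.

Since $A$ is Hurwitz, $\mathcal M$ is an integral operator whose kernel is bounded by $Ke^{-\nu|t-t'|}$, with $\nu>0$ independent of $T$. In particular, it maps $L^2$ boundedly into $L^\infty$. Theorem 1 therefore gives

$$\|\mathcal M^kz\|_{L^\infty}\le K\rho'^k\|z\|_{L^2},\qquad k\ge1.$$

By induction, the kernel bound also gives a constant $K_0$ with

$$|(\mathcal M^kz)(t)|\le K_0^k\sup_{t'}e^{-\nu|t-t'|/2}|z(t')|.$$

Choose $\tau>0$ with $K_0e^{-\nu\tau/2}\le\rho'$. For fixed $t$, apply the first estimate to the part of $z$ supported in $|t'-t|\le\tau k$, and the second estimate to the rest. This yields

$$\|\mathcal M^k\|_{L^\infty\to L^\infty}\le\big(K\sqrt{2\tau k}+1\big)\rho'^k.$$

The norm $\|z\|_*=\sup_{k\ge0}\rho''^{-k}\|\mathcal M^kz\|_{L^\infty}$ is thus equivalent to the supremum norm, uniformly in $T$. In this norm, $\mathcal M$ contracts by the factor $\rho''$.

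Near the origin, the input constraints are inactive. The right-hand sides and terminal conditions of the $2r$ integrations are continuously differentiable and vanish at the origin. Their nonlinear remainders therefore have arbitrarily small Lipschitz constants on small balls. Write each integration by variation of constants with respect to $A$ or $A^\top$. The contraction principle shows that all integrations are well defined and that one step has the form

$$z\mapsto\mathcal Mz+\mathcal R(z),\qquad\|\mathcal R(0)\|_*\le K|x_0|.$$

The Lipschitz constant of $\mathcal R$ tends to zero with the radius of the ball and with $\varepsilon$, uniformly in $T$. For a small radius and small $\varepsilon$, the step is hence a $\rho$-contraction of a ball that contains the initial guess. Its fixed point $(x^\star,\lambda^\star)$ has norm at most $K|x_0|$, which proves the estimate.

It remains to exclude that the inner iteration cycles at the limit. With the communicated trajectories frozen at $(x^\star,\lambda^\star)$, the adjoint $\lambda^\star$ is an $r$-periodic point of a single sweep, and its orbit has size $O(|x_0|)$. The linear part of this sweep is $-O^*OBB^\top$. It has an exponentially decaying kernel, and its $\ell$th power has an $L^2$-norm of at most $Kp^\ell$. By the preceding argument, the sweep is a contraction near the origin, so the periodic point is a fixed point. The limit thus solves the local boundary value problems with itself as neighbor data. These are the central first-order conditions, as shown in the proof of [2, Th. 2]. ∎
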